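# A Square-Root Law for Online Resource Allocation with Sparse Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the online allocation of many substitutable resources, each with $m$ divisible units, to unit-demand agents chosen by an adversary. The reward of each agent–resource pair is observable and is either zero or one of finitely many fixed levels. Without data, the best competitive ratio is the constant $F$ of Ma and Simchi-Levi, which equals $1-1/e$ for one level. We determine how much this improves when a test period samples each agent with probability $p$. With two or more reward levels, the optimal ratio is
$$F+\Theta\big(\min\{1,\sqrt{pm}\}\big)$$
for all $m$ and $p$, even if the arrival order depends on the sample. The constants depend only on the reward levels, and the number of resources is arbitrary. With one reward level, we prove the same law when the order is fixed before sampling. The law extends to indivisible units when $m\min\{1,pm\}$ exceeds a constant. The square root is an effect of having many resources: with a single resource, the gain from the sample is $O(pm)$.

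## 1. Introduction

A firm that rations a new product rarely has a reliable demand forecast. It can, however, test the market by observing a few potential customers before allocation begins. Golrezaei, Jaillet, and Zhou (2022) formalized this practice. An adversary chooses a market, each agent enters a test sample with probability $p$, and the others arrive in adversarial order. For one resource with $m$ units and two agent types, they showed that a large enough sample overcomes the worst-case barrier of Ball and Queyranne (2009). They asked what samples can achieve with many resources and many types.

With many resources, a test is easily spread thin. A health authority may supply thousands of clinics while observing fewer patients than there are clinics. The relevant parameter is
$$\lambda=pm,$$
the expected number of sampled agents among the $m$ whom one resource can serve. Faw, Singla, and Wang (2026) obtain near-optimal performance when $\lambda$ is large compared with the logarithm of the number of resources. When $\lambda<1$, that guarantee does not apply, and demand for an individual resource generally cannot be estimated. This leads to our question: *how much is a sample worth when it contains less than one agent per resource?*

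To answer it, we add a test period to the deterministic multi-price model of Ma and Simchi-Levi (2020), with a common set of prices. Each agent wants one unit and may have different rewards for different resources. We measure the value of the sample by how far it raises the optimal competitive ratio above its no-sample value $F$.

Two remarks clarify the scope. First, rewards are observable, so the sample serves only to learn demand. Golrezaei et al. also use it to learn rewards. Second, resources are substitutes, and we do not treat requests for bundles.

### 1.1. Our Contributions

**A tight law for two or more reward levels.** Theorem 1 gives an algorithm with competitive ratio $F+\Omega(\min\{1,\sqrt\lambda\})$ for divisible units. It uses the performance measure of Golrezaei et al., in which the adversary orders the agents after seeing the sample. The guarantee is independent of the number of resources, the number of agent types, and the market size.

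The square root comes from two opposing effects. Suppose that agents have about $K$ good options. If $K$ is small, the adversary has little room to hide the correct assignment, and an algorithm can gain order $1/K$ without data. If $K$ is large, each sampled agent carries information about $K$ resources, so the sample reaches a fraction of order $\lambda K$ of them. The effects balance at $K=\lambda^{-1/2}$. Our algorithm combines them on arbitrary markets, although its individual forecasts are mostly noise.

**A tight law for one reward level under a fixed order.** With one reward level, the problem is fractional online $b$-matching, and there is no high-reward class to protect. Theorem 2 uses a different algorithm to obtain $1-1/e+\Omega(\min\{1,\sqrt\lambda\})$ when the order is fixed before sampling. For one reward level and sample-dependent orders, we prove only a gain of $\Omega(\min\{1,\lambda\})$, for $m$ above a constant. The exact order in that case remains open.

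**A matching upper bound.** Theorem 3 shows that no algorithm gains more than $O(\sqrt\lambda)$, even under a fixed order. In both tight cases, a small gain $\Delta$ therefore requires, and is achieved by, a sampling probability of order $\Delta^2/m$. Our constants are small and have not been optimized.

### 1.2. Other Related Works

**Adversarial resource allocation.** The constant $1-1/e$ is due to Karp, Vazirani, and Vazirani (1990) for matching and to Kalyanasundaram and Pruhs (2000) for large capacities. Ma and Simchi-Levi (2020) determined its multi-price counterpart $F$. We use their value function and primal–dual accounting. Buchbinder, Jain, and Naor (2007) showed that, with one reward level, at most $K$ options per agent permit a fractional gain of order $1/K$. We need a version of this effect that handles several rewards and loses little on agents with many options.

**Online decisions with samples.** Adversarial orders with samples were studied by Kaplan, Naori, and Raz (2020) and Correa et al. (2021). For matching with arbitrary weights, Kaplan et al. (2022) obtain the ratio $p(1-p)$ for $p\le1/2$, which vanishes with $p$. Argue et al. (2022), Ghuge, Singla, and Wang (2025), and Gupta and Molinaro (2026) obtain near-optimal guarantees from sufficiently rich samples.

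The closest result is that of Faw et al. (2026). In a closely related sampling model with $d$ resources, they achieve $1-O(\epsilon)$ when $\lambda=\Omega(\epsilon^{-2}\log(d/\epsilon))$, even for bundles and arbitrary rewards. Our forecast borrows their idea of processing the sample in random order and inserting a new agent at a random position.

**Partially predictable inputs.** Kumar et al. (2019) improve on $1-1/e$ when part of the arriving graph is known. Our sampled agents leave the market, so any gain must come from what they reveal about other agents.

## 2. Model

Fix reward levels $\mathcal R=\{r_1>\dots>r_k>0\}$ with $r_1=1$, and put $r_{k+1}=0$. There is a finite set $U$ of resources, each with integer capacity $m\ge1$. An adversary chooses a finite market $V$. Agent $v$ wants one unit and earns $r_{vu}\in\mathcal R\cup\{0\}$ per unit of resource $u$.

We rescale quantities so that each resource has capacity $1$ and each agent has size $\sigma=1/m$.

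### 2.1. Test Period and Sample Information

Each agent joins the sample $S$ independently with known probability $p\in(0,1)$. The decision-maker sees the reward vectors of the sampled agents. These agents leave without using allocation-period capacity. The market size and the arrival order are not revealed.

### 2.2. Online Allocation Period

The agents of $V\setminus S$ arrive one at a time and reveal their reward vectors. Each is irrevocably allocated at most $\sigma$ in total, possibly from several resources.

By default, the order may depend on $S$. We call the order *fixed* if the adversary orders $V$ before sampling and the unsampled agents arrive in that order.

### 2.3. Performance Measure

Let $\mathrm{OPT}(V')$ be the optimal offline reward from agents $V'$. Following Golrezaei et al., the competitive ratio of an algorithm is
$$
\inf_{U,V}\ \mathbb E_S\left[\min_{\text{order}}\frac{\mathbb E[\mathrm{REW}\mid S]}{\mathrm{OPT}(V\setminus S)}\right],
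$$
with $0/0=1$. Let $\mathrm{CR}$ be its supremum over algorithms. Define $\mathrm{CR}^{\rm fix}$ in the same way for fixed orders, so that $\mathrm{CR}\le\mathrm{CR}^{\rm fix}$.

Write $O^*=\mathrm{OPT}(V)$. For small $p$, we will prove guarantees of the form $\mathbb E[\mathrm{REW}]\ge\Gamma O^*$. They imply a competitive ratio of at least $\Gamma$ because $\mathrm{OPT}(V\setminus S)\le O^*$.

They also give ratio $\Gamma$ at every larger $p$. To see this, retain each sampled agent with probability $a$, and condition on the set of sampled agents who are discarded. The rest of the market is then sampled independently at rate $pa/(1-p+pa)$, which can be any value in $(0,p]$.

**The no-sample barrier.** For $y\in[0,1]$, let $\bar r(y)=\min\{r\in\mathcal R:r\ge y\}$. Define $\beta>0$ and $F$ by
$$
\int_0^1\frac{dy}{y+\beta\bar r(y)}=\sum_{i=1}^k\ln\frac{(1+\beta)r_i}{r_{i+1}+\beta r_i}=1,
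\qquad F=\frac1{1+\beta}. \tag{1}
$$
This is the constant in Definition 2 of Ma and Simchi-Levi (2020). Their value function is the increasing bijection $g:[0,1]\to[0,1]$ that satisfies, except at finitely many points,
$$
g'=g+\beta\bar r(g),\qquad \beta r_k\le g'\le1+\beta. \tag{2}
$$

**Conventions.** The symbols $c,C$ denote positive constants that depend only on $\mathcal R$ and may change between lines. We use a sufficiently small $\eta=\eta(\mathcal R)>0$ with $1/\eta$ an integer. The constants $c,C$ do not depend on $\eta$. By the reduction above, our algorithms may assume $\lambda\le\eta^{10}$.

Given a positive integer $K$, set
$$
\Lambda=\lambda K,\qquad \delta=\eta^2/K,\qquad \varepsilon=\eta^3/K.
$$

## 3. Forecasting and Balancing

Both algorithms use the two procedures in this section. Their properties are proved in Appendix A.

### 3.1. Forecasting from a Sparse Sample

Let $N(v)=\{u:r_{vu}=1\}$. The forecast has positive integer parameters $K$ and $M$.

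Give each sampled agent an independent uniform label $\tau_v\in[0,p]$, and put $q=p/2$. Agents with $\tau_v\le q$ are *training agents*. The other sampled agents are *counting agents*.

Process the training agents in increasing label order, treating labels as times. They place marks on resources, and a resource becomes *heavy* when it has $M$ marks. For any agent $v$, let $T_t(v)$ consist of the $K$ lowest-indexed members of $N(v)$ that are not heavy just before time $t$. If there are fewer than $K$, set $T_t(v)=\varnothing$. Training agent $v$ marks every member of $T_{\tau_v}(v)$.

Let $H$ be the final heavy set. For any agent, define
$$
z_{vu}=\frac1{qK}\int_0^q\mathbf 1\{u\in T_t(v)\}\,dt,\qquad w_v=\sum_u z_{vu}.
$$
These numbers can be computed when $v$ arrives. Call $v$ *wide* if $|N(v)\setminus H|\ge K$, and *narrow* otherwise. The vector $z_v$ is supported on $N(v)$, and
$$
z_{vu}\le w_v/K,\qquad w_v\le1,\qquad w_v=1\ \text{ if $v$ is wide}. \tag{3}
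$$

The load that $z$ would place on $u$, and our forecast of it, are
$$
Z_u=\sigma\sum_{v\notin S}z_{vu},\qquad
\widehat Z_u=\sigma\frac{1-p}{q}\sum_{v\text{ counting}}z_{vu}.
$$
Let $W=\mathbb E\sum_uZ_u$. Write $\mathcal T$ for the training agents and their labels.

**Lemma 1 (Forecast).** *For every $u$, $\mathbb E[\widehat Z_u\mid\mathcal T]=\mathbb E[Z_u\mid\mathcal T]$. Moreover,*
$$
\mathbb E|H|\le\frac\Lambda M W,\qquad
\mathbb E\sum_u(\widehat Z_u-Z_u)^2\le\frac2\Lambda W,\qquad
\mathbb E\sum_u(Z_u^2+\widehat Z_u^2)\le\frac{20M}\Lambda W.
$$

Unless stated otherwise, we take $K=\lceil\lambda^{-1/2}\rceil$ and $M=1$. Then
$$
p\le\eta\varepsilon,\qquad \Lambda\le\eta,\qquad \varepsilon/\Lambda\le\eta^3,\qquad 1/K\le\eta^5. \tag{4}
$$

### 3.2. A Balancing Rule That Spreads Demand

Each resource has a *level*, initially zero, and its price at level $x$ is $g(x)$. It also has a capacity density $\rho_u:[0,1]\to[1/2,2]$. Raising its level from $x$ to $x'$ takes an allocation of $\int_x^{x'}\rho_u$.

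The rule receives a portion $\sigma_v\in[\sigma/2,\sigma]$ of each arriving agent. It cuts this portion into $\eta^{-2}$ equal pieces and handles them in sequence.

Put $\chi(a)=\min\{1,Ka\}$. For a piece $i$ of agent $v$, with size $h_i$, the rule chooses shares $a_{iu}\ge0$ and a threshold $\mu_i\in[0,1]$. Let $y_{iu}$ be the price of $u$ after it receives $h_ia_{iu}$. The choices satisfy
$$
\begin{aligned}
r_{vu}-y_{iu}&\le\mu_i\big(1+\delta\chi(a_{iu})\big), &&\text{with equality if }a_{iu}>0,\\
\textstyle\sum_u a_{iu}&\le1, &&\text{with equality if }\mu_i>0.
\end{aligned} \tag{5}
$$
Thus a resource must offer a slightly larger surplus to receive a large share.

To construct these choices, let $a_u(\mu)$ be the smallest nonnegative share satisfying the first inequality at threshold $\mu$. Its left side decreases continuously and strictly in the share, and is nonpositive at level $1$. Hence $a_u(\mu)$ is well defined, continuous, nonincreasing, and zero at $\mu=1$. Take the smallest $\mu\ge0$ with $\sum_u a_u(\mu)\le1$.

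For the analysis, fix an optimal assignment of the whole market. Since $m$ is an integer, we may take one that assigns each agent entirely to one resource or rejects it. Let $o_u\le1$ be its load on $u$, and let $O$ be its reward from unsampled agents. Then
$$\sum_u o_u\le O^*/r_k,\qquad \mathbb EO=(1-p)O^*.$$

Let $P$ be the reward of the balancing rule. Write $\ell_u$ for the final level of $u$, $y_u=g(\ell_u)$ for its final price, and $\bar\mu_v$ for the average threshold of the pieces of $v$. Define
$$
I_u=\int_0^{\ell_u}g'\rho_u,\qquad
D=\sum_u(1-o_u)y_u,\qquad
Q=\sum_i h_i\mu_i\sum_u a_{iu}\chi(a_{iu}).
$$
Here $D$ is the value of the capacity that the benchmark leaves unused, and $Q$ measures how concentrated the shares are. Sums involving $\bar\mu_v$ run over arriving agents.

**Lemma 2 (Balancing).** *Suppose that $\int_0^1\rho_u\le1$ for every $u$. For any arrival order, the following hold.*

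*(a) The reward satisfies*
$$
(1+\beta)P\ge O+\tfrac34D+\delta Q+\sum_u(I_u-y_u)-\sum_v(\sigma-\sigma_v)\bar\mu_v-C\eta\varepsilon O^*.
$$

*(b) We have $\sum_v\sigma\bar\mu_v\le2O^*$, $\ \sum_u y_u\le CO^*$, and $\mathbb E\sum_u y_u\ge cO^*$.*

*(c) For every $\theta\in(0,1]$,*
$$
\sum_{v\text{ narrow}}\ \sum_{i\text{ piece of }v}h_i\mu_i\sum_{u\in N(v)}a_{iu}\le|H|+\theta O^*+Q/\theta.
$$

Narrow agents contribute through the gain $\delta Q$. The cost of spreading, $C\eta\varepsilon O^*=C\eta^2\delta O^*$, is much smaller than $\delta O^*$.

## 4. An Algorithm for Two or More Reward Levels

Assume $k\ge2$. The algorithm makes every resource slightly more willing to sell at low prices. It compensates by protecting capacity where the sample indicates top-reward demand.

Let $\gamma=\sqrt\eta\,\varepsilon$. Define levels $x_1<x_2$ by
$$g(x_1)=(1+2r_2)/3,\qquad g(x_2)=(2+r_2)/3.$$

**Algorithm 1 (Protection Levels from a Sparse Sample).**

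1. Compute the forecast. Set $s_u=\varepsilon\widehat Z_u$ if this is at most $\eta$, and $s_u=0$ otherwise.
2. Protect $s_u$ of resource $u$. Give its remaining capacity $1-s_u$ the density
$$
\rho_u(x)=1+\gamma-\frac{\gamma}{x_2-x_1}\mathbf 1\{x_1\le x\le x_2\}-\frac{s_u}{2\eta}\mathbf 1\{x\le2\eta\}.
$$
3. When $v$ arrives, allocate $\sigma z_{vu}/2$ from the protected capacity of each $u$, or whatever protected capacity remains if that is smaller. Pass the rest of $v$ to the balancing rule.

### 4.1. Competitive Ratio of Algorithm 1

The protected capacity used at $u$ is $f_u=\min\{s_u,Z_u/2\}$, and it earns reward $1$ per unit. Put
$$
\kappa_u=\frac{s_u}{2\eta}\,g(\min\{\ell_u,2\eta\}),\qquad
L=\sum_u\big|[x_1,x_2]\cap[0,\ell_u]\big|.
$$
The choice of densities gives
$$\sum_u(I_u-y_u)\ge\gamma\sum_u y_u-C\gamma L-\sum_u\kappa_u.$$
Also, $\mathrm{REW}=P+\sum_u f_u$ and $\sum_v(\sigma-\sigma_v)\bar\mu_v\le\sum_u f_u$. Lemma 2(a) therefore yields
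$$
(1+\beta)\mathrm{REW}\ge O+\tfrac34D+\delta Q+\gamma\sum_u y_u-C\gamma L+\sum_u(\beta f_u-\kappa_u)-C\eta\varepsilon O^*. \tag{6}
$$

The improvement comes from $\gamma\sum_u y_u$. We must pay for the loss $C\gamma L$, which occurs at resources that reach high prices. Define
$$
Z_u^+=\sigma\sum_{v\text{ not training}}z_{vu},\qquad
B=\{u:Z_u^+\ge3\eta\},\qquad W_B=\mathbb E\sum_{u\in B}Z_u.
$$
The algorithm does not know $B$. For a given market, however, $B$ is determined by $\mathcal T$. The next two lemmas are proved in Appendix B.

**Lemma 3 (Value of Protection).**
$$\mathbb E\sum_u(\beta f_u-\kappa_u)\ge c\varepsilon W_B-C\eta\varepsilon O^*-\tfrac12\mathbb ED.$$

Protected capacity in $B$ is filled under every arrival order. This is why the adversary may see the sample.

**Lemma 4 (Sales at High Prices).**
$$\mathbb EL\le C\big(W_B+\eta O^*+\mathbb EQ/\eta\big).$$

High-price sales to wide agents are charged to $W_B$, and those to narrow agents are charged mainly to $Q$. Together, the lemmas give our main result.

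**Theorem 1 (Two or More Reward Levels).** *Let $k\ge2$. There is $c_{\mathcal R}>0$ such that, for divisible units, all $m\ge1$, and all $p\in(0,1)$,*
$$\mathrm{CR}\ge F+c_{\mathcal R}\min\{1,\sqrt{pm}\}.$$

*Proof.* Take expectations in (6). Lemmas 2(b), 3, and 4, together with $p\le\eta\varepsilon$, give
$$
(1+\beta)\mathbb E[\mathrm{REW}]\ge(1+c\gamma-C\eta\varepsilon)O^*+(c\varepsilon-C\gamma)W_B+(\delta-C\gamma/\eta)\mathbb EQ.
$$
We have $\gamma=\sqrt\eta\,\varepsilon$ and $\gamma/\eta=\sqrt\eta\,\delta$. For small $\eta$, the last two coefficients are nonnegative and the first is at least $1+c\gamma$. Finally, $\gamma\ge\eta^{7/2}\sqrt\lambda/2$. This proves the theorem for $\lambda\le\eta^{10}$, and Section 2.3 covers larger $\lambda$. ∎

## 5. An Algorithm for One Reward Level

Assume $k=1$, so that $\beta=1/(e-1)$ and $g'=g+\beta$. The argument for Algorithm 1 now yields no gain, because protected capacity may go to early agents who could have been served cheaply. Instead, we route a small fraction of every wide agent according to $z$, and make room for that demand on average.

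**Algorithm 2 (Forecast-Based Overbooking).**

1. Compute the forecast and set $s_u=\min\{\varepsilon\widehat Z_u,\eta\}$.
2. Move $s_u$ of capacity from low to high prices by setting
$$
\rho_u(x)=1-\frac{s_u}{2\eta}\mathbf 1\{x\le2\eta\}+\frac{s_u}{2\eta}\mathbf 1\{1-6\eta\le x\le1-4\eta\}.
$$
3. When $v$ arrives, plan a direct allocation of $\varepsilon\sigma z_{vu}$ from each $u$, without changing its level. Plan the remaining $\sigma_v=\sigma(1-\varepsilon w_v)$ by the balancing rule.
4. Honor the plans while physical capacity remains. Update levels according to the balancing rule's plan, whether or not it is honored.

### 5.1. Competitive Ratio of Algorithm 2

We consider two settings.

- **Setting I.** The order is fixed, $K=\lceil\lambda^{-1/2}\rceil$, and $M=1$.
- **Setting II.** The order may depend on the sample, $m\ge2\eta^{-6}$, $K=\lceil1/(\eta^2\lambda)\rceil$, and $M=\lceil\Lambda/\eta\rceil$.

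Both satisfy
$$p\le\eta\varepsilon,\qquad \Lambda/M\le\eta,\qquad \varepsilon M/\Lambda\le2\eta^2. \tag{7}$$

Forecast errors matter at resources that are nearly full. Let $\phi$ equal $0$ below $1-4\eta$, equal $1$ above $1-2\eta$, and be linear in between. Define
$$\Xi=\sum_u(\widehat Z_u-Z_u)\phi(\ell_u).$$
The following lemmas are proved in Appendix C.

**Lemma 5 (Reward).** *In both settings,*
$$(1+\beta)\mathbb E[\mathrm{REW}]\ge O^*+c\varepsilon(O^*+W)+(1+\beta)\varepsilon\,\mathbb E\Xi.$$

Unbiasedness does not imply $\mathbb E\Xi=0$, because the forecast affects which resources fill. In Setting I, the errors are also too large to bound separately. We therefore show that one agent has little total influence on the final levels.

**Lemma 6 (Stability).** *Run the balancing rule with densities $\rho$, and again with densities $\rho'$. Suppose that the runs receive the same pieces in the same order, except that the second omits one agent. Their final levels satisfy*
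$$\sum_u|\ell_u-\ell'_u|\le2\sigma+2\sum_u\int_0^1|\rho_u-\rho'_u|.$$

The proof derives stability from monotonicity and mass balance, as in Crandall and Tartar (1980). Since each vector $z_v$ has entries at most $1/K$, a leave-one-out argument in the style of Bousquet and Elisseeff (2002) then controls the bias.

**Lemma 7 (Forecast Error).** *In both settings, $|\mathbb E\Xi|\le C\eta(O^*+W)$.*

**Theorem 2 (One Reward Level).** *Let $k=1$, with divisible units. There are absolute constants $c_0,m_0>0$ such that, for every $p\in(0,1)$:*

*(i) $\mathrm{CR}^{\rm fix}\ge1-1/e+c_0\min\{1,\sqrt{pm}\}$ for all $m\ge1$;*

*(ii) $\mathrm{CR}\ge1-1/e+c_0\min\{1,pm\}$ for all $m\ge m_0$.*

*Proof.* For small $\eta$, Lemmas 5 and 7 give $(1+\beta)\mathbb E[\mathrm{REW}]\ge(1+c\varepsilon)O^*$. In Setting I, $\varepsilon\ge\eta^3\sqrt\lambda/2$. In Setting II, $\varepsilon\ge\eta^5\lambda/2$. Section 2.3 covers $\lambda>\eta^{10}$. ∎

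## 6. Upper Bound on the Competitive Ratio of All Algorithms

**Theorem 3 (Upper Bound).** *For every $\mathcal R$, there is $C_{\mathcal R}$ such that, for all $m$ and $p$,*
$$\mathrm{CR}\le\mathrm{CR}^{\rm fix}\le F+C_{\mathcal R}\min\{1,\sqrt{pm}\}.$$

Appendix D gives the proof. It uses a finite triangular market of the kind introduced by Karp et al. and extended by Ma and Simchi-Levi. With $d$ resources and an empty sample, every algorithm has ratio at most $F+C/d$. The sample is nonempty with probability at most $\lambda d$. Balancing these terms shows that Theorems 1 and 2(i) are tight up to constants.

## 7. Extensions and Discussions

### 7.1. Indivisible Units

**Proposition 1.** *Theorems 1 and 2(i) hold for indivisible units, with their constants halved, whenever $m\min\{1,pm\}$ exceeds a constant depending only on $\mathcal R$.*

The proof, by independent rounding, is in Appendix E. Theorem 3 applies unchanged. In particular, the law holds for indivisible units when $p=\lambda/m$, with $\lambda>0$ fixed and $m$ large.

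### 7.2. Comparison with a Single Resource

For one resource, the hard instances of Ball and Queyranne (2009) need at most $m$ agents per reward level. On these instances, the sample is nonempty with probability at most $k\lambda$. It can therefore improve their ratio by at most $k\lambda$. With many resources, the improvement over the corresponding barrier has the larger order $\sqrt\lambda$, because one observation can inform many protection levels.

## 8. Concluding Remarks and Future Directions

We determined, up to constants, the value of a sparse sample for divisible, substitutable resources with finitely many observable reward levels. The one exception is a single reward level with a sample-dependent order. There, for large $m$ and $\lambda\le1$, the gain lies between orders $\lambda$ and $\sqrt\lambda$.

Besides closing this gap, it would be useful to determine the exact order for indivisible units with small capacities. Other directions are resources with very different reward scales, requests for bundles, and rewards that must themselves be learned.

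## Appendix A. Proofs of Statements in Section 3

### A.1. Proof of Lemma 1

Equivalently, give every agent an independent uniform label in $[0,1]$, and sample those with labels at most $p$. Let $V'$ be the set of agents with labels above $q$.

Given $\mathcal T$, each member of $V'$ independently arrives with probability $\nu=(1-p)/(1-q)$. Otherwise, with probability $q/(1-q)$, it is a counting agent. Hence $Z_u$ and $\widehat Z_u$ both have conditional mean
$$\bar Z_u=\nu\sigma\sum_{v\in V'}z_{vu}.$$

Write
$$\widehat Z_u-Z_u=\sigma\sum_{v\in V'}\xi_vz_{vu}, \tag{8}$$
where $\xi_v=(1-p)/q$ for a counting agent and $\xi_v=-1$ for an arriving agent. The $\xi_v$ are conditionally independent, with mean zero and variance $\nu(1-q)/q$. Since $z_{vu}\le1/K$,
$$\mathbb E[(\widehat Z_u-Z_u)^2\mid\mathcal T]\le\frac{\sigma}{qK}\bar Z_u=\frac2\Lambda\bar Z_u.$$
This gives the second inequality of the lemma. The conditional variances of $Z_u$ and $\widehat Z_u$ obey the same bound, because each agent's contribution has a smaller range than in (8).

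Let $X_u(t)\le M$ count the marks on $u$ by time $t$. In the filtration $(\mathcal F_t)$ that reveals labels in increasing order, its compensator is
$$A_u(t)=\int_0^t\frac1{1-s}\sum_v\mathbf 1\{\tau_v\ge s,\ u\in T_s(v)\}\,ds.$$
Thus $\mathbb EA_u(q)=\mathbb EX_u(q)$ and $\mathbb E[A_u(q)-A_u(t)\mid\mathcal F_t]\le M$. It follows that
$$\mathbb EA_u(q)^2=2\,\mathbb E\int_0^q\big(A_u(q)-A_u(t)\big)\,dA_u(t)\le2M\,\mathbb EX_u(q).$$

By definition,
$$\bar Z_u=\frac{2\nu}\Lambda\int_0^q\sum_v\mathbf 1\{\tau_v>q,\ u\in T_s(v)\}\,ds\le\frac2\Lambda A_u(q).$$
Given the history before $s$, an agent with $\tau_v\ge s$ has $\tau_v>q$ with probability $(1-q)/(1-s)$. Therefore
$$\mathbb E\bar Z_u=\frac{2(1-p)}\Lambda\mathbb EX_u(q)\ge\frac1\Lambda\mathbb EX_u(q).$$

Since $M|H|\le\sum_uX_u(q)$, the first inequality follows. The last three displays also give $\mathbb E\bar Z_u^2\le(8M/\Lambda)\mathbb E\bar Z_u$. Adding the conditional variances proves the third inequality, as $16M+4\le20M$. ∎

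### A.2. Proof of Lemma 2

*Part (a).* Suppose that piece $i$ of agent $v$ receives capacity from $u$ at level $x$. By (5), $g(x)\le y_{iu}\le r_{vu}$, so $\bar r(g(x))\le r_{vu}$. Equation (2) gives
$$(1+\beta)r_{vu}\ge r_{vu}-y_{iu}+g'(x).$$
Integrating over all allocations and using (5), we obtain
$$(1+\beta)P\ge\sum_v\sigma_v\bar\mu_v+\delta Q+\sum_uI_u. \tag{9}$$

Fix $u$. List, in processing order, the pieces of the arriving agents whom the fixed optimal assignment sends to $u$. Put
$$h=\eta^2\sigma,\qquad \chi_i=\chi(a_{iu}),\qquad X=\sum_i h\chi_i,\qquad b=\beta r_k/4.$$
Piece $j$ receives at least $h\chi_j/(2K)$ from $u$. Since $\rho_u\le2$ and $g'\ge\beta r_k$,
$$y_u-y_{iu}\ge\frac bK\sum_{j>i}h\chi_j,\qquad y_u\ge\frac bKX.$$
Using $0\le\chi_i\le1$, we get
$$\sum_i h(y_u-y_{iu})\ge\frac bK\sum_{i<j}h^2\chi_i\chi_j\ge\frac b{2K}(X^2-hX).$$

Each listed piece satisfies $r_{vu}\le\mu_i+y_{iu}+\delta\chi_i$, and $\sum_i h\le o_u$. The contribution of $u$ to $O$ is consequently at most $\sum_i h\mu_i+o_uy_u+e_u$, where
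$$e_u=\delta X-\frac b{2K}(X^2-hX)\le\frac{C\eta^2}KX-\frac b{2K}X^2.$$
Maximizing over $X$ gives $e_u\le C\eta^4/K=C\eta\varepsilon$. Dropping the negative term instead gives $e_u\le C\eta^2y_u$. Combining these bounds with weights $o_u$ and $1-o_u$ yields
$$e_u\le C\eta\varepsilon o_u+\tfrac14(1-o_u)y_u.$$
Summing over resources gives
$$\sum_v\sigma\bar\mu_v+\sum_u y_u\ge O+\tfrac34D-C\eta\varepsilon O^*. \tag{10}$$
Equations (9) and (10) prove (a).

*Part (b).* The rule's allocation is feasible, so $P\le O^*$. A piece with $\mu_i>0$ is fully allocated at rewards of at least $\mu_i$. Thus $\sum_i h_i\mu_i\le P$ and $\sum_v\sigma\bar\mu_v\le2P$.

The bounds on $\rho_u$ and $g'$ give $cP\le\sum_u y_u\le CP$. This proves the second claim and bounds the left side of (10) by $C\sum_u y_u$. Taking expectations in (10) proves the third.

*Part (c).* Every $a\ge0$ satisfies $a\le\theta/K+a\chi(a)/\theta$. A narrow agent has fewer than $K$ resources in $N(v)\setminus H$, so each of its pieces satisfies
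$$\sum_{u\in N(v)}a_{iu}\le\sum_{u\in H}a_{iu}+\theta+\frac1\theta\sum_u a_{iu}\chi(a_{iu}).$$
Multiply by $h_i\mu_i$ and sum. The total allocation from $H$ is at most $|H|$, and $\sum_i h_i\mu_i\le O^*$. ∎

## Appendix B. Proofs of Statements in Section 4

Allocating $\sigma z_{vu}$ from each $u\notin B$ to each arriving $v$ is feasible and earns $1$ per unit. Hence
$$W\le W_B+O^*. \tag{11}$$

### B.1. Proof of Lemma 3

For small $\eta$, we have $g'\le\beta r_k+C\eta$ on $[0,2\eta]$. Together with $s_u\le\eta$, this gives
$$\kappa_u\le\min\{(\beta r_k+C\eta)s_u,\ y_u/2\}. \tag{12}$$

*Resources in $B$.* Suppose $s_u>0$. Then $\varepsilon\widehat Z_u\le\eta$. Since $q/(1-p)\le p\le\varepsilon$,
$$Z_u=Z_u^+-\frac q{1-p}\widehat Z_u\ge2\eta\ge2s_u.$$
Thus $f_u=s_u$, which also holds when $s_u=0$. Because $r_k<1$, (12) implies $\beta f_u-\kappa_u\ge cs_u$.

We always have $s_u\ge\varepsilon\widehat Z_u-\varepsilon^2\widehat Z_u^2/\eta$. Since $B$ is determined by $\mathcal T$, Lemma 1, (4), and (11) give
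$$\mathbb E\sum_{u\in B}s_u\ge\varepsilon W_B-20\eta^2\varepsilon(W_B+O^*).$$

*Resources outside $B$.* Equation (12) gives
$$\kappa_u\le Co_us_u+\tfrac12(1-o_u)y_u.$$
The number $o_u$ is deterministic, and $\mathbb E[s_u\mid\mathcal T]\le\varepsilon Z_u^+\le3\eta\varepsilon$. Therefore
$$\mathbb E\sum_{u\notin B}\kappa_u\le C\eta\varepsilon O^*+\tfrac12\mathbb ED.$$
Combining the two cases proves the lemma. ∎

### B.2. Proof of Lemma 4

Since $\rho_u\ge1/2$, the amount allocated at levels in $[x_1,x_2]$ is at least $L/2$. Consider a piece $i$ of agent $v$ that receives a positive amount from $u$ at these levels.

We have $y_{iu}\ge g(x_1)>r_2$, so $u\in N(v)$. One piece raises a level by at most $2\eta^2$, so $y_{iu}\le g(x_2)+C\eta^2$. Equality in (5) now gives
$$c\le\mu_i\le2/3.$$

By Lemma 2(c) with $\theta=\eta$, the amount of this kind received by narrow agents is at most
$$C(|H|+\eta O^*+Q/\eta).$$

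Suppose instead that $v$ is wide. By (5), every $u'\in N(v)$ has final price at least $1-\frac23(1+\delta)\ge\frac14$. Lemma 2(b) shows that at most $CO^*$ resources have such a price. Since $w_v=1$, the total size of these wide agents is at most
$$\sum_{u:\,y_u\ge1/4}Z_u\le\sum_{u\in B}Z_u+C\eta O^*.$$

Finally, Lemma 1, (4), and (11) give $\mathbb E|H|\le\eta(W_B+O^*)$. Adding the two contributions and taking expectations completes the proof. ∎

## Appendix C. Proofs of Statements in Section 5

### C.1. Proof of Lemma 5

*Step 1: accounting for overbooking.* The balancing rule plans $\int_0^{\ell_u}\rho_u\le\ell_u$ units of $u$. The amount not honored at $u$ is therefore at most
$$(\varepsilon Z_u-1+\ell_u)^+\le\varepsilon Z_u\phi(\ell_u)+\varepsilon^2Z_u^2/\eta.$$

We have $g'\le\beta+C\eta$ on $[0,2\eta]$ and $g'\ge1+\beta-C\eta$ on $[1-6\eta,1]$. If $\phi(\ell_u)>0$, the level has passed the whole interval of added capacity. Hence
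$$I_u-y_u\ge-(\beta+C\eta)s_u+(1+\beta)s_u\phi(\ell_u).$$
Also, $\varepsilon\widehat Z_u-\varepsilon^2\widehat Z_u^2/\eta\le s_u\le\varepsilon\widehat Z_u$.

Put $G=\sum_v\sigma w_v(1-\bar\mu_v)\ge0$. The direct allocations satisfy
$$(1+\beta)\varepsilon\sum_uZ_u-\sum_v(\sigma-\sigma_v)\bar\mu_v=\beta\varepsilon\sum_uZ_u+\varepsilon G.$$
Insert these relations into Lemma 2(a) and take expectations. The terms $\beta\varepsilon\sum_uZ_u$ and $-\beta\varepsilon\sum_u\widehat Z_u$ cancel. By Lemma 1 and (7), the quadratic terms cost at most $C\eta\varepsilon W$. Using $p\le\eta\varepsilon$, we obtain
$$
(1+\beta)\mathbb E[\mathrm{REW}]\ge O^*+\mathbb E\big[\tfrac34D+\delta Q+\varepsilon G\big]-C\eta\varepsilon(O^*+W)+(1+\beta)\varepsilon\,\mathbb E\Xi. \tag{13}
$$

*Step 2: bounding the gain.* Define
$$\Pi=\sum_{i,u}h_ia_{iu}y_{iu}(1-y_{iu}).$$
An allocation at level $x\le1/2$ has $y_{iu}\ge\beta x$. Its piece ends at level at most $1/2+2\eta^2$, so $1-y_{iu}\ge c$. Integrating gives
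$$\Pi\ge c\sum_u\min\{\ell_u,1/2\}^2\ge c\sum_u y_u^2.$$
For every $\theta>0$, the inequality $o_uy_u\le\theta o_u+y_u^2/\theta$ yields
$$\sum_u y_u\le D+\theta O^*+C\Pi/\theta.$$
Choose $\theta$ to be a small absolute constant. Lemma 2(b) then gives $\mathbb E[D+\Pi]\ge cO^*$.

Whenever $a_{iu}>0$, equation (5) gives $y_{iu}\le1-\mu_i$ and $1-y_{iu}\le2\mu_i$. The first bound shows that wide agents contribute at most $G$ to $\Pi$. Apply the second bound and Lemma 2(c) to narrow agents. This gives
$$\Pi\le G+2|H|+2\sqrt\eta\,O^*+2Q/\sqrt\eta.$$

Lemma 1 and (7) give $\mathbb E|H|\le\eta W$, while Lemma 2(b) gives $W\le\mathbb EG+2O^*$. Combining these bounds,
$$O^*+W\le C\,\mathbb E[D+G+Q/\sqrt\eta]+C\sqrt\eta\,(O^*+W).$$
For small $\eta$, the last term can be absorbed on the left. Since $\delta=\varepsilon/\eta$ and $\varepsilon\le3/4$, it follows that
$$\mathbb E\big[\tfrac34D+\delta Q+\varepsilon G\big]\ge c\varepsilon(O^*+W).$$
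Substitution into (13) proves the lemma. ∎

### C.2. Proof of Lemma 6

First suppose $\rho'\ge\rho$. We show by induction that levels in the second run never exceed those in the first, and that each common piece receives at least as much in the second run. Omitted pieces only raise levels in the first run.

Consider a common piece. For any proposed share, the resulting price is no higher in the second run. Thus $a'_u(t)\ge a_u(t)$ for every threshold $t$, and the chosen thresholds satisfy $\mu'\ge\mu$. If $\mu'>0$, the second run allocates the whole piece. Otherwise, both thresholds are zero and $a'_u\ge a_u$ for every $u$. This proves the claim about amounts.

Suppose some level were higher in the second run after this piece. Then $a'_u>a_u$, and the resulting prices satisfy $y'_u>y_u$. By (5),
$$\mu'(1+\delta\chi(a'_u))=r_{vu}-y'_u<r_{vu}-y_u\le\mu(1+\delta\chi(a_u)).$$
This contradicts $\mu'\ge\mu$ and completes the induction.

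At the end, we therefore have
$$\sum_u\int_0^{\ell'_u}\rho'_u\ge\sum_u\int_0^{\ell_u}\rho_u-\sigma.$$
Rearranging and using $\rho_u\ge1/2$ gives
$$\tfrac12\sum_u(\ell_u-\ell'_u)\le\sigma+\sum_u\int_0^1(\rho'_u-\rho_u).$$
The term $\sigma$ is absent if no agent is omitted.

For general densities, compare each run with a third that uses $\max\{\rho,\rho'\}$ and omits the agent. Adding the two bounds proves the lemma. ∎

### C.3. Proof of Lemma 7

*Setting I.* Condition on $\mathcal T$, fix $v\in V'$, and condition on the status of every other agent. Let $\ell^{\rm c}$ be the final levels if $v$ is a counting agent, and $\ell^{\rm a}$ the final levels if it arrives.

The order is fixed, and the portions $\sigma_{v'}$ depend only on $\mathcal T$ and the agent $v'$. Thus the two runs differ only in their densities and in the presence of $v$. Their protection vectors satisfy
$$\sum_u|s_u^{\rm c}-s_u^{\rm a}|\le\varepsilon\sigma/q=2\varepsilon/\lambda.$$
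The total difference between the densities is twice the left side. By Lemma 6,
$$\|\ell^{\rm c}-\ell^{\rm a}\|_1\le2+8\varepsilon/\lambda.$$

Averaging over the status of $v$ gives
$$\mathbb E\Big[\xi_v\sum_u z_{vu}\phi(\ell_u)\Big]=\nu\sum_u z_{vu}\big(\phi(\ell_u^{\rm c})-\phi(\ell_u^{\rm a})\big).$$
The function $\phi$ is $1/(2\eta)$-Lipschitz, and $z_{vu}\le w_v/K$. The absolute value of this expression is therefore at most
$$\nu w_v\Big(\frac1{\eta K}+\frac{4\varepsilon}{\eta\Lambda}\Big)\le5\eta^2\nu w_v,$$
where we used (4). Multiply by $\sigma$, sum over $v\in V'$, and use (8). Since $\mathbb E\sum_{v\in V'}\sigma\nu w_v=W$, we obtain $|\mathbb E\Xi|\le5\eta^2W$.

*Setting II.* By Lemma 2(b), at most $CO^*$ resources have $\phi(\ell_u)>0$, under every order. The Cauchy–Schwarz inequality, Lemma 1, and $\Lambda\ge\eta^{-2}$ give
$$\mathbb E|\Xi|\le\sqrt{CO^*\cdot2W/\Lambda}\le C\eta(O^*+W).\qquad∎$$

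## Appendix D. Proof of Theorem 3

We may assume $\lambda\le1$. Put
$$\zeta=\frac{\beta r_k}{1+\beta},\qquad b_0=0,\qquad b_i=\frac{\beta r_k}{r_{i+1}+\beta r_i}\quad(1\le i\le k).$$
Then $b_k=1$ and $b_{i-1}\le\zeta/r_i<b_i$. Let $R(x)=r_i$ for $x\in(b_{i-1},b_i]$.

Take $d$ resources and arrange them uniformly at random as $u_1,\dots,u_d$. Group $j$ contains $m$ agents. They have reward $R(j/d)$ for $u_1,\dots,u_j$ and zero for the other resources. Groups arrive in the fixed order $j=d,\dots,1$. Assigning group $j$ to $u_j$ is optimal, so
$$O^*=\sum_{j=1}^dR(j/d).$$

Condition on an empty sample, an event independent of the permutation. Fix any algorithm, and let $A_j\in[0,1]$ be the expected amount it allocates to group $j$. Given everything observed through that group, $u_1$ is uniform among the group's $j$ resources. The capacity of $u_1$ thus implies $\sum_jA_j/j\le1$. Consequently,
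$$\mathbb E[\mathrm{REW}\mid S=\varnothing]=\sum_jR(j/d)A_j\le\zeta d+\sum_j\big(R(j/d)-\zeta d/j\big)^+.$$

By (1), $\sum_i\ln(r_ib_i/\zeta)=1$. Therefore
$$
\begin{aligned}
\zeta+\int_0^1\big(R(x)-\zeta/x\big)^+dx
&=\zeta+\sum_i\Big(r_ib_i-\zeta-\zeta\ln\frac{r_ib_i}\zeta\Big)\\
&=\sum_i(r_ib_i-\zeta)\\
&=F\sum_i(r_i-r_{i+1})b_i=F\int_0^1R(x)\,dx.
\end{aligned}
$$
Both integrands have total variation at most $2k$. Each sum over $j$ above thus differs from $d$ times its integral by at most $2k$. Since $O^*\ge r_kd$, the conditional expected ratio is at most $F+C/d$.

The sample is nonempty with probability at most $pmd=\lambda d$, and the ratio never exceeds $1$. Some permutation therefore gives an expected ratio of at most
$$F+C/d+\lambda d.$$
Taking $d=\lceil\lambda^{-1/2}\rceil$ proves the theorem. ∎

## Appendix E. Proof of Proposition 1

Return to the original units and simulate the divisible algorithm. Independently for each agent, select at most one resource, with probabilities equal to its fractional allocation. Serve the agent if the selected resource has stock.

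Condition on the simulated allocation. The number $X_u$ of selections of $u$ has some mean $x_u\le m$ and variance at most $x_u$. If $x_u\ge m/4$, then
$$\mathbb E(X_u-m)^+\le\tfrac12\sqrt{x_u}\le x_u/\sqrt m.$$
If $x_u<m/4$, then
$$\mathbb E(X_u-m)^+\le\frac{\mathbb E(X_u-x_u)^2}{4(m-x_u)}\le\frac{x_u}{3m}\le x_u/\sqrt m.$$

Each unserved selection loses at most $1$, while the fractional reward is at least $r_k\sum_u x_u$. Rounding therefore lowers the competitive ratio by at most $1/(r_k\sqrt m)$. Once $m\min\{1,pm\}$ is sufficiently large, this is at most half the gain in Theorem 1 or Theorem 2(i). ∎
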